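# How the size of the working set limits the convergence order of deterministic methods for minimax optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the best local convergence order of deterministic minimax methods that evaluate, in each iteration, all function values and at most $s$ gradients at one point. Memory and arithmetic are unrestricted. The solution is assumed regular, with $n$ variables and $p$ active functions, where $2\le p\le n+1$ and $1\le s\le p$. Put $q=\lceil p/s\rceil$.

For $C^2$ data and $p=n+1$, the best order is $1+(1+o(1))(\log q)/q$ as $q\to\infty$. If also $(s+1)(q-1)\le p$, it is exactly the positive root of $\lambda^q=\lambda^{q-1}+1$. Thus omitting one active gradient per iteration lowers the best order from $2$ to the golden ratio. An example shows that the exact formula can fail without its hypothesis.

For $C^3$ data and general $p$, the logarithm of the best order is within absolute constant factors of $\log(T+1)/T$, where $T=q+D\min\{q,D\}$ and $D=n+1-p$. The hard problems are strongly convex, and the algorithms are QP-free.

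## 1. Introduction

Consider the constrained minimax problem

$$\min_{x\in\mathbb R^n}\ \max_{1\le i\le l}f_i(x)\quad\text{s.t.}\quad f_i(x)\le0,\quad l<i\le m.\tag{1}$$

Write $X=(x,t)$, with $h_i(X)=f_i(x)-t$ for $i\le l$ and $h_i(X)=f_i(x)$ for $i>l$. Then (1) amounts to minimizing $t$ subject to $h(X)\le0$.

QP-free methods for this problem compute their steps from linear systems [1, 2]. Su, Liu and Lu [1] restrict these systems to a working set of nearly active functions and state a superlinear convergence theorem. Near a regular solution, their working set still contains every active function. We ask how much smaller it could be, and what order of convergence would remain possible. Our proofs do not rely on the results of [1].

The closest lower bound known to us is that of Brent, Winograd and Wolfe [3]. For one scalar equation, they proved that a locally convergent scheme with memory, using derivatives up to order $d$, has order at most $d+2$. We adopt their notion of local convergence and their idea of altering the function without changing earlier answers. Woźniakowski [4] studied maximal orders of stationary iterations for operator equations. Recent lower bounds for nonlinear systems, such as [5], concern global complexity and let the dimension grow with the number of iterations. Here the dimension is fixed.

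On the algorithmic side, reuse of a Jacobian was analyzed by Shamanskii [6] and Brent [7], and cyclic updating of its columns by Polak [8]. Algorithms A and B below adapt these ideas. Griewank, Schlenkrich and Walther [9] obtained the order given by $\rho^n(\rho-1)=1$ for an update that uses adjoint products.

These works give no lower bound for methods that choose a few gradients adaptively and also receive all function values. The values are the main difficulty, since they carry secant information about exactly those gradients that were omitted. Theorems 4.1 and 4.2 give the bounds announced in the abstract, which to our knowledge are the first for this setting.

Section 2 describes the model and the algorithms. Section 3 constructs the hard problems, and Section 4 proves the convergence orders. Section 5 lists numerical values.

## 2. Description of the model and algorithms

### Preliminaries

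A *reference problem of type $(n,p)$* is a problem (1) with smooth data $f^0$ and a local solution $X^0$ that is *regular* in the following sense:

- exactly $p$ of the $h_i$ are active, and their gradients are linearly independent;
- their multipliers are positive;
- the Hessian of the Lagrangian is positive definite on the tangent space.

Let $\|g\|_r$ be the supremum over $\mathbb R^n$ of the derivatives of $g$ of orders $0,\dots,r$, where $r\ge2$ is an integer. If $f\in C^r$ and $\|f-f^0\|_r$ is small, then $f$ has a unique nearby solution $X^*=(x^*,t^*)$. It is regular and has the same active set $\mathcal A$.

A *method* is any deterministic rule that does the following at iteration $k=0,1,\dots$

1. Using all earlier answers, it names an estimate $\hat x_k$ and a query point $x_k$.
2. It receives $f_1(x_k),\dots,f_m(x_k)$.
3. It chooses a working set $W_k$ with $|W_k|\le s$ and receives $\nabla f_i(x_k)$ for $i\in W_k$.

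The method may know $f^0$. Each trial point of a line search counts as an iteration.

The method *attains order* $\rho>1$ if there is $\delta>0$ such that, for every $f\in C^r$ with $\|f-f^0\|_r\le\delta$,

$$|\hat x_k-x^*|\le C_f\exp(-c_f\rho^k)\quad\text{for all }k,$$

with constants $C_f,c_f>0$. Let $\rho_r^*=\rho_r^*(n,p,s)$ be the supremum of the orders that can be attained for every reference problem of type $(n,p)$.

Throughout, $2\le p\le n+1$ and $1\le s\le p$. We use the notation

$$q=\lceil p/s\rceil,\qquad K=\min\{p-1,\ p-s(q-1)\},$$
$$D=n+1-p,\qquad T=q+D\min\{q,D\}.$$

Note that $K\ge1$. The solution is a *vertex* if $D=0$. Let $\lambda_q>1$ solve $\lambda^{-1}+\lambda^{-q}=1$.

### Algorithm A (for $D=0$)

**Step 0.** Split $\mathcal A$ into $q$ blocks of size at most $s$. Evaluate their gradients at $X_0=X^0$, one block per iteration, and store them as the rows of a matrix $G$.

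**Step 1.** Solve $Gd=-h_{\mathcal A}(X_k)$ and set $X_{k+1}=X_k+d$.

**Step 2.** Evaluate the values at $X_{k+1}$, and replace the oldest block of $G$ by its gradients there. Increase $k$ and return to Step 1.

### Algorithm B (for any $D$)

Split the coordinates as $X=(v,y)\in\mathbb R^p\times\mathbb R^D$ so that $\partial_vh_{\mathcal A}$ is invertible near $X^0$. Let $v(y)$ solve $h_{\mathcal A}(v,y)=0$, and let $\psi(y)$ be the $t$-coordinate of $(v(y),y)$. Put $j=\lceil(T+1)^{1/4}\rceil\ge2$.

A cycle starts from a point $(\bar v,\bar y)$ and an error bound $\varepsilon$. The first cycle starts from $X^0$.

**Step 1.** Evaluate $J=\partial_vh_{\mathcal A}(\bar v,\bar y)$. Whenever $v(y)$ is needed, approximate it by chord steps $v\leftarrow v-J^{-1}h_{\mathcal A}(v,y)$, starting from $\bar v$.

**Step 2.** Approximate $\nabla^2\psi(\bar y)$ by a matrix $B$, using forward differences, with increment $\varepsilon$, of gradients accurate to $O(\varepsilon^2)$.

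**Step 3.** From $\bar y$, take $j$ steps $y\leftarrow y-B^{-1}\nabla\psi(y)$, using gradients accurate to $O(\varepsilon^{j+1})$.

**Step 4.** Take $j$ chord steps for $v(y)$. Start the next cycle from the result, with error bound $\varepsilon^j$.

Steps 2 and 3 are skipped if $D=0$. Lemma 4.2 explains how the gradients of $\psi$ are computed.

## 3. Construction of hard problems

Let $E=\{w\in\mathbb R^p:\sum_iw_i=0\}$, let $\Pi$ be the orthogonal projection onto $E$, and let $\mathbf 1=(1,\dots,1)^T$. Identify $\mathbb R^n$ with $E\times\mathbb R^D$ and write $x=(w,y)$. All hard problems have $l=m=p$ and

$$f_i(x)=w_i+\tfrac12|x|^2+g_i(x).\tag{2}$$

The case $g=0$ is a reference problem of type $(n,p)$, with solution $0$ and multipliers $\mathbf 1/p$. We use two kinds of perturbation.

- If $g$ depends only on $w$, put $\Psi_g(w)=-\Pi g(w)$.
- If $g$ depends only on $y$, put $\Psi_g(y)=-g'(y)^T\mu_g(y)$, where $\mu_g=\mathbf 1/p+\Pi g$.

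Let $z(g)$ denote the $w$-component of the solution in the first case and its $y$-component in the second.

**Lemma 3.1.** Fix $0<\eta\le1/24$. Let $g$ and $g+\gamma$ be of the same kind and sufficiently small in $\|\cdot\|_2$. Then the functions (2) are strongly convex, all multipliers are at least $1/(2p)$, and $z=z(g)$ is the unique fixed point of $\Psi_g$. Moreover,

$$|z(g+\gamma)-z-b|\le2\eta|b|,\qquad\text{where } b=\Psi_{g+\gamma}(z)-\Psi_g(z).\tag{3}$$

*Proof.* Strong convexity is clear. The supremum and Lipschitz constant of $\Psi_g$ are $O(\|g\|_2)$, so it is an $\eta$-contraction with a small fixed point. With all functions active, the KKT equations are

$$w+\Pi g=0,\quad y+(\partial_yg)^T\mu=0,\quad \Pi\mu+w+(\partial_wg)^T\mu=0,\quad \mathbf 1^T\mu=1.$$

For the first kind, take $w$ to be the fixed point and $y=0$. The last two equations then determine $\mu$ near $\mathbf 1/p$. For the second kind, take $y$ to be the fixed point, $w=-\Pi g(y)$ and $\mu=\mu_g(y)$. By convexity, these points are the minimizers.

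Finally, $z'=z(g+\gamma)$ satisfies $z'-z-b=\Psi_{g+\gamma}(z')-\Psi_{g+\gamma}(z)$. The right side has norm at most $\eta|z'-z|$, which gives (3). ∎

Fix a method and $\delta>0$, with $\delta$ small enough for Lemma 3.1. Call $\gamma$ *invisible* at iteration $k$ if

$$\gamma(x_j)=0\quad\text{and}\quad\nabla\gamma_i(x_j)=0\ \ (i\in W_j)\qquad\text{for all }j<k.$$

Start with $g=0$. After the method names $\hat x_k$ and $x_k$, we add an invisible perturbation to $g$ and then answer. If the $C^r$ norms of the perturbations sum to at most $\delta$, the limit is an admissible problem that reproduces the whole run.

Below, $\chi$ is a smooth function with compact support in the open unit ball, equal to $1$ on the ball of radius $1/2$. In this section the positive constants $c,C$ depend only on $n,p,r$.

The first construction makes the observed values quantitatively independent. Each new column of values needs a pivot row. Whenever possible, we use a row that the method has just differentiated, so that the values use up no additional rows.

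**Lemma 3.2.** For every $r\ge2$, $\ \rho_r^*\le(1+(r-1)q)^{1/q}$.

*Proof.* We use perturbations of the first kind and phases of $q$ iterations. At the start of phase $\nu$, we have a radius $R=R_\nu\le1$ such that $g$ is affine on the ball $|w-z|<R$, where $z=z(g)$, and no earlier query has its $w$-component in this ball. Initially $R_0=1$.

Put $\xi=(w-z)/R$. For $|\xi|\le1/2$, write

$$w+g(w)=t_0\mathbf 1+R\,M(\xi,1),$$

where $M:E\times\mathbb R\to\mathbb R^p$ is linear and, at the start of the phase, $M(0,1)=0$. We can add a linear functional $\phi$ to row $i$ of $M$ by adding $R\phi(\xi,1)\chi(\xi)$ to $g_i$. This has $C^r$ norm at most $C\|\phi\|R^{1-r}$. It is invisible if $\phi$ vanishes at the points $(\xi,1)$ already queried in this phase and $i$ has not yet been in a working set of this phase.

We make at most $pq$ such changes, each with $\|\phi\|\le\alpha:=\epsilon2^{-\nu}R^{r-1}$. For small $\epsilon$, their norms over all phases sum to at most $\delta$. Also $\|M\|\le C$, and the solution stays in $|\xi|\le1/4$ during the phase. Number the queries and working sets of the phase as $\xi_1,\dots,\xi_q$ and $W_1,\dots,W_q$.

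*Iterations $j=1,\dots,q-1$.* We construct:

- orthonormal vectors $v_1,\dots,v_j$ whose span contains $(\xi_1,1),\dots,(\xi_j,1)$;
- distinct row indices $i_0,\dots,i_j$;
- a set $U_j$ containing these indices and $W_1,\dots,W_j$, with $|U_j|\le1+sj$.

We ensure that the minor $\Delta_j$ of $[\mathbf 1,Mv_1,\dots,Mv_j]$ on rows $i_0,\dots,i_j$ satisfies $|\Delta_j|\ge\alpha^j$. Start with $i_0=1$, $U_0=\{1\}$ and $\Delta_0=1$.

Given $\xi_j$, choose $v_j$. Some index lies outside $U_{j-1}$, because $1+s(q-2)\le s(q-1)<p$. For each $i\notin U_{j-1}$, add $\pm\alpha v_j^T$ to row $i$. This leaves the earlier columns unchanged, and changes the minor on rows $i_0,\dots,i_{j-1},i$ by $\pm\alpha\Delta_{j-1}$. Choose the sign so that this minor has modulus at least $\alpha^j$.

Now answer the query and observe $W_j$. Take $i_j\in W_j\setminus U_{j-1}$ if this set is nonempty, and any $i_j\notin U_{j-1}$ otherwise. In both cases $U_j=U_{j-1}\cup W_j\cup\{i_j\}$ has at most $s$ new elements.

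*Iteration $q$.* Let $V$ be the span of $v_1,\dots,v_{q-1}$. The entries of our minor are bounded, so the smallest singular value of $[\mathbf 1,Mv_1,\dots,Mv_{q-1}]$ is at least $c\alpha^{q-1}$. Hence

$$|\Pi Mv|=\min_t|Mv-t\mathbf 1|\ge c\alpha^{q-1}|v|\qquad(v\in V).$$

The current solution $\zeta$, in the coordinate $\xi$, satisfies $\Pi M(\zeta,1)=0$. Let $\beta$ be the distance from $(\zeta,1)$ to $V$. If $\beta\le1/2$, the projection $v$ of $(\zeta,1)$ onto $V$ has $|v|\ge1/2$ and $|\Pi Mv|\le C\beta$. So in all cases $\beta\ge c\alpha^{q-1}$.

Choose a unit functional $\phi$ that vanishes on $V$ and has $\phi(\zeta,1)=\beta$. Choose $i\notin W_1\cup\dots\cup W_{q-1}$, and consider adding $\theta\alpha\phi$ to row $i$, for $\theta\in\{-1,0,1\}$. By (3) and $|\Pi e_i|\ge1/\sqrt2$, the three resulting solutions are at least $\alpha\beta/2$ apart in the coordinate $\xi$. One of them is therefore at least $\alpha\beta/4$ from both $\xi_q$ and the current estimate. Select it. It has moved by at most $2\alpha\beta$, so it is at least $\beta/2$ from $\xi_1,\dots,\xi_{q-1}$.

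The next phase can thus use $R_{\nu+1}=cR_\nu\alpha^q\le R_\nu/4$, with $c$ small enough that the new ball also excludes the estimate. All later phases together move the solution by at most $R_{\nu+1}/3$. So the estimate at iteration $q\nu+q-1$ has error at least $R_{\nu+1}/2$. Since

$$\log(1/R_{\nu+1})=(1+(r-1)q)\log(1/R_\nu)+O(\nu+1),$$

we have $\log(1/R_\nu)=O((1+(r-1)q)^\nu)$, and the claim follows. ∎

The remaining constructions use a sliding window instead of phases. For $\lambda>1$ and a large constant $A$, define

$$d_k=\exp(-A(k+1)\lambda^k)\quad(k\ge0),\qquad d_k=1\quad(k<0).$$

For $j\ge1$ and $k\ge0$ we have $\log(1/d_{k-j})\le Ak\lambda^{k-j}$. Hence, for positive integers $j_1,\dots,j_N$,

$$\sum_\nu\lambda^{-j_\nu}\le1\quad\Longrightarrow\quad\frac{d_k}{\prod_\nu d_{k-j_\nu}}\le e^{-A\lambda^k}.\tag{4}$$

As $A\to\infty$, both $\sum_ke^{-A\lambda^k}$ and $\sup_{k\ge0}d_k^{-1}\sum_{j>k}d_j$ tend to zero.

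Write $z_k$ for $z(g)$ just before the perturbation at iteration $k$. We will ensure that $|z_{k+1}-z_k|\le Cd_k$. For large $A$, all iterations after the $k$th then move $z$ by at most $d_k$ in total. It therefore suffices to place $z_{k+1}$ at distance at least $2d_k$ from the corresponding component of $\hat x_k$. This gives $|\hat x_k-x^*|\ge d_k$ for every $k$, and so $\rho_r^*\le\lambda$.

**Lemma 3.3.**

(i) If $K\ge q-1$, then $\rho_2^*\le\lambda_q$.

(ii) For every $r\ge2$, $\ \rho_r^*\le\Lambda$, where $\Lambda>1$ solves $\Lambda^{-1}+\Lambda^{-q}+r\Lambda^{-K-1}=1$.

*Proof.* Use perturbations of the first kind, with $\lambda=\lambda_q$ in (i) and $\lambda=\Lambda$ in (ii). In this proof $w_j$ denotes the $w$-component of the query $x_j$.

At iteration $k$ we produce an affine function $\ell_k$ with unit gradient such that

$$\ell_k(w_j)=0\quad(k-K<j\le k),\qquad|\ell_k(z_{k+1})|\ge2d_k.\tag{5}$$

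Conditions involving queries with negative indices are omitted, and $\ell_j\equiv1$ for $j<0$. By induction, $|\ell_j(z_k)|\ge d_j$ for $j<k$. In particular, $|z_k-w_j|\ge d_j$ for $0\le j<k$.

Choose $K$ indices outside the working sets $W_j$, $k-q<j<k$. There is a nonzero $v\in\mathbb R^p$ supported on these indices and orthogonal to the at most $K-1$ vectors $w_j-w_k$, $k-K<j<k$. Since $v$ has a zero coordinate, we can scale it so that $u=\Pi v$ is a unit vector, and then $|v|\le1+\sqrt p$. Put $\ell_k(w)=u^T(w-w_k)$. The first part of (5) holds.

Consider the three perturbations

$$\gamma(w)=-6\theta d_k\,v\,P(w)/P(z_k),\qquad\theta\in\{-1,0,1\},$$

with $P$ chosen as follows.

*Case (i).* Let $R=d_{k-q}$ and $P(w)=\ell_{k-1}(w)\chi((w-z_k)/R)$. For $j\le k-q$, the cutoff vanishes near $w_j$. For $k-q<j<k$, we have $\ell_{k-1}(w_j)=0$ because $K\ge q-1$, and $v$ vanishes on $W_j$. So $\gamma$ is invisible.

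On the support of the cutoff, $\ell_{k-1}/\ell_{k-1}(z_k)$ has modulus at most $2R/d_{k-1}$ and gradient of norm at most $1/d_{k-1}$. Therefore

$$\|\gamma\|_2\le\frac{Cd_k}{d_{k-1}d_{k-q}}.$$

*Case (ii).* Let $R=d_{k-K-1}$ and $P(w)=\ell_{k-1}(w)\ell_{k-q}(w)\chi((w-z_k)/R)$. For $j<k-K$, the cutoff vanishes near $w_j$. For $k-K\le j<k$, we have $\ell_{k-1}(w_j)=0$. If such a $j$ is at most $k-q$, then also $\ell_{k-q}(w_j)=0$, so $\nabla P(w_j)=0$. Otherwise $v$ vanishes on $W_j$. So $\gamma$ is invisible, and

$$\|\gamma\|_r\le\frac{Cd_k}{d_{k-1}d_{k-q}d_{k-K-1}^{\,r}}.$$

In both cases, (4) shows that the norms sum to at most $\delta$ for large $A$. By (3), the new solution is within $d_k/2$ of $z_k+6\theta d_ku$. Any two candidates thus differ by at least $5d_k$ in the direction $u$. At most one violates (5), and at most one is closer than $2d_k$ to the estimate. Choose a remaining candidate. ∎

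For $D>0$ we also exploit unknown curvature. Let $\mathcal P$ be the space of polynomials of degree at most two on $\mathbb R^D$, with

$$\|Q\|^2=Q(0)^2+|\nabla Q(0)|^2+\|\nabla^2Q\|_F^2.$$

Define linear maps $S_u,G_y:\mathcal P\to\mathbb R^D$ by $S_uQ=(\nabla^2Q)u$ and $G_yQ=\nabla Q(y)$. Then $G_y-G_{y'}=S_{y-y'}$ and $\|S_u\|\le|u|$. We write $\sigma_i$ for the $i$th largest singular value.

**Lemma 3.4.** Let $a=\lfloor D/5\rfloor\ge1$. There is $c_0\in(0,1]$ with the following property. For every subspace $\mathcal Q\subset\mathcal P$ of codimension at most $aD/2$ and every $a$-dimensional subspace $N\subset\mathbb R^D$, some unit vector $u\in N$ satisfies $\sigma_{2a+1}(S_u|_{\mathcal Q})\ge c_0$.

*Proof.* Suppose that $S_u|_{\mathcal Q}$ has rank at most $2a$ for each vector $u$ in a basis of $N$. Then $Q\mapsto\nabla^2Q|_N$ has rank at most $2a^2$ on $\mathcal Q$, and hence at most $2a^2+aD/2$ on $\mathcal P$. Its rank on $\mathcal P$ is $aD-a(a-1)/2$, which is larger because $D\ge5a$.

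So the maximum of $\sigma_{2a+1}(S_u|_{\mathcal Q})$ over unit vectors $u\in N$ is positive. It is continuous in $(\mathcal Q,N)$, which ranges over finitely many compact products of Grassmannians. ∎

**Lemma 3.5.** Let $D\ge25$, $r\ge3$, $a=\lfloor D/5\rfloor$ and

$$L=\left\lfloor\frac{aD}{4(1+Ds/p)}\right\rfloor.$$

Then $L\ge1$ and $\rho_r^*\le(r(L+1))^{1/L}$.

*Proof.* Since $a\ge5$, we have $aD\ge4(1+D)$, so $L\ge1$. Put $\lambda=(r(L+1))^{1/L}$. Then $\lambda-1\ge1/L$ and $\lambda^L(\lambda-1)\ge r$. Equivalently,

$$\lambda^{-1}+r\lambda^{-L-1}\le1.\tag{6}$$

Use perturbations of the second kind, with $\eta=c_0/32$. Let $y_j$ be the $y$-component of $x_j$.

At iteration $k$, choose an index $i_k$ that occurs in at most $Ls/p$ of the sets $W_j$, $k-L<j<k$. Let $\mathcal Q_k$ consist of the $Q\in\mathcal P$ such that

- $Q(y_j)=0$ for $k-L<j\le k$;
- $\nabla Q(y_k)=0$;
- $\nabla Q(y_j)=0$ whenever $k-L<j<k$ and $i_k\in W_j$.

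Its codimension is at most $L+D+DLs/p\le aD/2$. We maintain

$$\sigma_{a+1}(G_{z_{k+1}}|_{\mathcal Q_k})\ge2d_k.\tag{7}$$

Since $G_{y_k}$ vanishes on $\mathcal Q_k$, (7) implies $|z_{k+1}-y_k|\ge2d_k$. Consequently $|z_k-y_j|\ge d_j$ for $0\le j<k$.

The induction step needs only $\sigma_{a+1}(G_{z_k}|_{\mathcal Q_{k-1}})\ge d_{k-1}$. For $k=0$ this holds with $\mathcal Q_{-1}=\mathcal P$ and $i_{-1}=1$, by considering linear polynomials.

There is thus an $(a+1)$-dimensional subspace of $\mathcal Q_{k-1}$ on which $|\nabla Q(z_k)|\ge d_{k-1}\|Q\|$. It contains an $a$-dimensional subspace on which $Q(z_k)=0$. Let $N$ be the image of the latter under $G_{z_k}$, and take $u\in N$ from Lemma 3.4, applied to $\mathcal Q_k$. We obtain $Q\in\mathcal Q_{k-1}$ with

$$Q(z_k)=0,\qquad\nabla Q(z_k)=u,\qquad\|Q\|\le1/d_{k-1}.$$

Let $i=i_{k-1}$, and let $\mu_i$ be its current multiplier. For $\theta\in\{-1,0,1\}$, consider

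$$\gamma(y)=-\frac{8\theta d_k}{c_0\mu_i}\,e_i\,Q(y)\,\chi\!\left(\frac{y-z_k}{d_{k-L-1}}\right).$$

This perturbation is invisible: the cutoff handles $j\le k-L-1$, and $Q\in\mathcal Q_{k-1}$ handles the later queries. Its $C^r$ norm is at most $Cd_k/(d_{k-1}d_{k-L-1}^{\,r})$. By (4) and (6), these norms sum to at most $\delta$ for large $A$.

Because $\gamma(z_k)=0$, the vector $b$ in (3) equals $8\theta d_ku/c_0$, and the error in (3) is at most $d_k/2$. Two distinct candidate solutions $z',z''$ therefore satisfy $|z'-z''|\ge7d_k$. By Weyl's inequalities they also satisfy

$$\sigma_{a+1}(G_{z'}|_{\mathcal Q_k})+\sigma_{a+1}(G_{z''}|_{\mathcal Q_k})\ge\sigma_{2a+1}(S_{z'-z''}|_{\mathcal Q_k})\ge7d_k.$$

At most one candidate violates (7), and at most one is closer than $2d_k$ to the estimate. Choose a remaining candidate. ∎

## 4. Convergence orders

In this section, constants are uniform over a small neighborhood of the reference problem.

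**Lemma 4.1.** If $D=0$ and $r\ge2$, Algorithm A attains order $\lambda_q$.

*Proof.* Put $e_k=|X_k-X^*|$, with $e_k=e_0$ for $k<0$. At step $k$, each row of $G$ was evaluated at some $X_j$ with $k-q<j\le k$. While these points are near $X^*$, the matrix $G^{-1}$ is bounded and Taylor's formula gives

$$e_{k+1}\le Ce_k\max_{0\le j<q}e_{k-j}.$$

Choose $\delta$ so that $Ce_0\le\varepsilon$, with $\varepsilon$ small. Since $\lambda_q^k+\lambda_q^{k-q+1}=\lambda_q^{k+1}$, induction gives $Ce_k\le\varepsilon^{\lambda_q^k}$. ∎

**Lemma 4.2.** If $r\ge3$, Algorithm B attains order $(T+1)^{1/(200T)}$.

*Proof.* The function $\psi$ is $C^3$, with $\nabla\psi(y^*)=0$ and $\nabla^2\psi(y^*)$ positive definite. For $y=y^*+O(\varepsilon)$, each chord step contracts the error by a factor $O(\varepsilon)$. Thus $M$ chord steps give $v(y)$ and $\psi(y)$ with error $O(\varepsilon^{M+1})$.

For $D\ge1$, there are two ways to compute $\nabla\psi(y)$ with error $O(\varepsilon^M)$.

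- Take $M$ chord steps, evaluate all active gradients, and differentiate implicitly. This costs $M+q$ iterations.
- Take forward differences with increment $\varepsilon^M$, computing each value by $2M$ chord steps. This costs $2M(D+1)$ iterations.

The cheaper way costs at most $4M\kappa$, where $\kappa=\min\{q,D\}\le\sqrt T$.

Step 2 gives $B=\nabla^2\psi(y^*)+O(\varepsilon)$. Steps 3 and 4 therefore leave an error $O(\varepsilon^{j+1})$, which is at most $\varepsilon^j$ for small $\varepsilon$. Since $j\le2.2\,T^{1/4}$, a cycle costs at most

$$q+8\kappa(D+1)+4j(j+1)\kappa+j\le T+16T+29T+3T<50T$$

iterations. Taking the result of the last completed cycle as the estimate, we attain order $j^{1/(50T)}\ge(T+1)^{1/(200T)}$. ∎

Cyclic use of the gradients is not always best. In the next example, a method that never differentiates one of the functions has a higher order.

**Lemma 4.3.** $\rho_2^*(2,3,1)\ge1.48>\lambda_3$.

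*Proof.* Number the active functions so that $f_1$ is part of the objective. Eliminating $t$ leaves two equations

$$a(x):=f_2-c_2f_1=0,\qquad b(x):=f_3-c_3f_1=0,$$

where $c_2,c_3\in\{0,1\}$. Their gradients at $x^*$ are independent.

Let $\rho=1.48$, $R_k=\varepsilon^{\rho^k}$ and $N_k=R_k^{9/8}$. Alternate the working sets $\{1\}$ and $\{2\}$. Let $a_k$ be the affine model of $a$ at $x_k$ formed from the latest gradients of $f_1$ and $f_2$. Let $b_k$ be the affine interpolant of $b$ at $x_{k-2},x_{k-1},x_k$. Define $\hat x_{k+1}=x_{k+1}$ by

$$a_k(x_{k+1})=N_{k+1},\qquad b_k(x_{k+1})=R_{k+1}.\tag{8}$$

For the analysis, use the coordinates $\xi=\nabla b(x^*)^T(x-x^*)$ and $\zeta=\nabla a(x^*)^T(x-x^*)$. We claim that $\xi_k/R_k$ and $\zeta_k/N_k$ lie in $[1/2,2]$. Fix $\varepsilon$ small, and choose $x_0,x_1,x_2$ so that these ratios equal $1$ for the reference problem. The claim then holds for $k\le2$ if $\delta$ is small.

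Assume the claim up to $k$. The vectors $x_{k-2}-x_k$ and $x_{k-1}-x_k$ have a determinant of modulus comparable to $N_{k-2}R_{k-1}$. The increments of $b-\xi$ along them are $O(R_{k-2}^2)$ and $O(R_{k-1}^2)$. Cramer's rule gives

$$\partial_\xi b_k=1+O(R_{k-2}^{7/8}R_{k-1}^{1/8}),\qquad\partial_\zeta b_k=O(R_{k-2}^{7/8}).$$

Also $\nabla a_k=(0,1)+O(R_{k-1})$. Hence (8) is uniquely solvable, with $|x_{k+1}-x_k|=O(R_k)$. Its first equation gives

$$\zeta_{k+1}=N_{k+1}+O(R_kR_{k-1}).$$

Since $\rho+1>\frac98\rho^2$, the relative error is small, uniformly in $k$, when $\varepsilon$ is small. In particular, $\zeta_{k+1}-\zeta_k=O(N_k)$. The second equation now gives

$$\xi_{k+1}=R_{k+1}+O(R_kR_{k-1}^{1/8}R_{k-2}^{7/8}).$$

This relative error is also small, because $\rho^2+\rho/8+7/8=3.2504>3.241792=\rho^3$. The claim follows by induction. Finally, $\rho^3>\rho^2+1$ shows that $\rho>\lambda_3$. ∎

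**Theorem 4.1 (vertices).** Let $p=n+1\ge2$, $1\le s\le p$ and $r\ge2$.

(a) We have $\lambda_q\le\rho_r^*\le(1+(r-1)q)^{1/q}$. For fixed $r$, uniformly in $p$ and $s$,

$$\rho_r^*=1+(1+o(1))\frac{\log q}{q}\qquad(q\to\infty).$$

(b) If $(s+1)(q-1)\le p$, then $\rho_2^*=\lambda_q$. This equality fails for $(p,s)=(3,1)$.

(c) We have $\rho_r^*\le\lambda_q+r\lambda_q^{1-K}$.

*Proof.* Part (a) follows from Lemmas 4.1 and 3.2. The equation $\lambda_q^{q-1}(\lambda_q-1)=1$ gives $\lambda_q-1\sim(\log q)/q$, and the upper bound has the same asymptotics.

The hypothesis of (b) implies $K\ge q-1$. So (b) follows from (a) and Lemmas 3.3(i) and 4.3.

For (c), the root $\Lambda$ in Lemma 3.3(ii) exceeds $\lambda_q$. Subtracting their equations gives $\lambda_q^{-1}-\Lambda^{-1}\le r\Lambda^{-K-1}$. Hence $\Lambda-\lambda_q\le r\lambda_q\Lambda^{-K}\le r\lambda_q^{1-K}$. ∎

**Remark 4.1.** The hypothesis of (b) holds whenever $s\ge p/2$, and whenever $p=qs$ with $s\ge q-1$. Thus every size $p/2\le s<p$ has the same best order $(1+\sqrt5)/2$ for $C^2$ data. If $s/p$ is fixed and $p\to\infty$, then $K\to\infty$. Part (c) then shows that any fixed amount of extra smoothness gives only an exponentially small gain.

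**Theorem 4.2 (general regular solutions).** Let $2\le p\le n+1$, $1\le s\le p$ and $r\ge3$. Then

$$\frac{\log(T+1)}{200\,T}\ \le\ \log\rho_r^*\ \le\ \frac{200\log(r(T+1))}{T}.$$

*Proof.* The left inequality is Lemma 4.2. Lemma 3.2 gives $\log\rho_r^*\le\log(r(q+1))/q$. If $D<25$, then $q\le T\le25q$, and the right inequality follows.

If $D\ge25$, then $\lfloor D/5\rfloor\ge D/6$. Since $q/2\le p/s\le q$, the integer $L$ of Lemma 3.5 satisfies

$$D\min\{q,D\}/192\le L\le T.$$

Hence $T/193\le\max\{q,L\}\le T$. Apply Lemma 3.2 if $q\ge L$, and Lemma 3.5 otherwise. ∎

**Remark 4.2.** Take $r=3$. The leading cost of reaching accuracy $\varepsilon$ at order $\rho$ is $\log\log(1/\varepsilon)/\log\rho$ iterations. Therefore $s/\log\rho_3^*$ measures the gradient cost when $s$ gradients are used in every iteration.

For $q\le D$, this quantity is comparable to $pD/\log(D+1)$, whatever $s$ is. Shrinking the working set below the active set then saves at most a constant factor. At a vertex it is comparable to $p/\log(q+1)$, so the saving is logarithmic.

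**Remark 4.3.** The hard problems satisfy the smoothness, constraint qualification and strict complementarity assumptions of [1]. The upper bounds on the order therefore apply to any deterministic change of the acceptance test, quasi-Newton update or working-set rule of that method. Even with $s=p$, its superlinear convergence statement cannot be strengthened to an order greater than one that is independent of the dimension.

## 5. Numerical values

The table evaluates the bounds of Theorem 4.1(a) for $r=2$. The row $\lambda_q$ is the exact best order whenever $(s+1)(q-1)\le p$. No computational experiments are reported.

| $q$ | 1 | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|---|
| $\lambda_q$ | 2 | 1.618 | 1.466 | 1.380 | 1.325 | 1.197 |
| $(q+1)^{1/q}$ | 2 | 1.732 | 1.587 | 1.495 | 1.431 | 1.271 |

## Conclusion

For deterministic methods at regular solutions with $C^3$ data, we have determined the logarithm of the best convergence order up to absolute constants, for every working-set size $1\le s\le p$. At vertices we have found its leading constant as $q\to\infty$, and the exact order for $C^2$ data when $(s+1)(q-1)\le p$. The exact vertex order outside that range, the sharp constants for $D>0$, and the case of randomized methods are not settled here.

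## References

1. Su K, Liu S, Lu W. The global convergence properties of an adaptive QP-free method without a penalty function or a filter for minimax optimization. PLoS ONE, doi:10.1371/journal.pone.0274497.
2. Jian J, Ma G. A globally convergent QP-free algorithm for inequality constrained minimax optimization. Acta Math. Sci., 2020, 40: 1723–1738.
3. Brent RP, Winograd S, Wolfe P. Optimal iterative processes for root-finding. Numer. Math., 1973, 20: 327–341.
4. Woźniakowski H. Maximal stationary iterative methods for the solution of operator equations. SIAM J. Numer. Anal., 1974, 11: 934–949.
5. Yudin N, Gasnikov A. Optimal Gauss–Newton methods: lower complexity bounds and matching algorithms for nonlinear systems. arXiv:2612.00355, 2026.
6. Shamanskii VE. A modification of Newton's method. Ukrainian Math. J., 1967, 19: 118–122.
7. Brent RP. Some efficient algorithms for solving systems of nonlinear equations. SIAM J. Numer. Anal., 1973, 10: 327–344.
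8. Polak E. A globally converging secant method with applications to boundary value problems. SIAM J. Numer. Anal., 1974, 11: 529–537.
9. Griewank A, Schlenkrich S, Walther A. A quasi-Newton method with optimal r-order without independence assumption. Matheon preprint, 2006.
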